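# How Many Users Must Transmit? Private Convex Federated Learning via Gradient-Dependent Sampling and Wireless Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private (DP) federated learning over a single-antenna Gaussian multiple access channel, where each user decides from its own gradients whether to transmit. The $K$ users hold arbitrary convex, $L$-Lipschitz, $\mu$-smooth losses on a $d$-dimensional ball of radius $D$, and their mean gradient norm at the optimum is at most $\zeta$. For a target excess empirical loss $\alpha\le\mu D^2$, let $\Gamma=\zeta D/\alpha+D\sqrt{\mu/\alpha}$. We give a scheme that uses $\mathcal O(D\sqrt{\mu/\alpha})$ iterations and an expected total of $\tilde{\mathcal O}(\Gamma\sqrt d+\Gamma^2)$ transmissions. With exact channel inversion and trusted receiver noise, the server's entire view is $(\epsilon,\delta)$-DP once $K$ exceeds $LD\sqrt d/(\alpha\epsilon)$ by logarithmic factors. For small $\alpha$ and $\delta$, and $K\ge\Gamma^2$, we prove that this number of transmissions is optimal up to logarithms among all interactive protocols, provided that $\zeta\ge\sqrt{\mu\alpha}$ or $d\ge(\mu D^2/\alpha)\log(1/\delta)$. We also show that the gain needs both data-dependent sampling and hidden participation. When $L=\mu=D=1$, $\zeta=0$ and $d\ge\log(1/\delta)/\alpha$, the optimum is $\tilde\Theta(\sqrt{d/\alpha})$, whereas $\tilde\Omega(\sqrt d/\alpha)$ transmissions are necessary if sampling ignores the data or if the untrusted server sees who transmits.

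## I. Introduction

In federated learning (FL) [1], a parameter server (PS) trains a model from gradients that users compute on their own data. Over a wireless channel, simultaneous transmissions are summed before they reach the PS. This superposition strengthens privacy [3], lets the receiver noise act as the privacy noise [4], and conceals the identities of the transmitters [5]. Privacy is also amplified when only a random subset of the users takes part [6], [7].

Mohamed, Chang and Tandon [2] combined user sampling with wireless aggregation, and asked how convergence, privacy and wireless resources trade off. Their sampling probabilities may depend on the channel but not on the data. They left open the case of probabilities that depend on local gradients or losses, where the decision to transmit is itself sensitive.

Without privacy, such rules are well established. Examples are sampling in proportion to the gradient norm [13] and transmitting only when the gradient has changed [14]. Importance sampling has also been analyzed under DP with a trusted curator [15], [16]. These works do not determine how few transmissions private learning requires.

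More is known when participation does not depend on the user's own data. Take $L=D=1$ and constant $\epsilon$. A trusted curator needs about $\sqrt d/\alpha$ users to reach excess empirical loss $\alpha$ [8], and $\tilde\Omega(\sqrt d/\alpha+\min\{1/\alpha^2,K\})$ gradient queries [11]. For i.i.d. data and an untrusted server, the accelerated protocols of [9] contact each user once. They need $\tilde{\mathcal O}(\sqrt d/\alpha^{5/4}+1/\alpha^2)$ users for $\mathcal O(1)$-smooth losses and $\tilde{\mathcal O}(\sqrt d/\alpha^{3/2}+1/\alpha^2)$ for nonsmooth losses. The single-epoch method of [10] attains the optimal sample size, up to logarithms, for $\mathcal O(1)$-smooth losses, with an accelerated iteration count if the unconstrained minimizer is feasible. The sample size needed when all users share a minimizer is studied in [12].

This leaves the following question. *If users may consult their gradients before deciding to speak, what is the smallest number of transmissions that private learning requires, and does wireless aggregation change the answer?*

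| | Data-independent sampling | Gradient-dependent sampling |
|---|---|---|
| Participants visible to the PS | $\tilde\Omega(\sqrt d/\alpha)$ (Theorem 4) | $\tilde\Omega(\sqrt d/\alpha)$ (Theorem 4) |
| Participants hidden by superposition | $\tilde\Omega(\sqrt d/\alpha)$ (Theorem 4) | $\tilde\Theta(\sqrt{d/\alpha})$ (Corollary 3) |

**Table I.** Total transmissions with an untrusted PS, for $L=\mu=D=1$, $\zeta=0$, $\alpha\le1/4096$, $d\ge\log(1/\delta)/\alpha$, $\epsilon\le1$, $K$ as in Theorem 1, and $\delta\le10^{-3}/K$.

**Main Contributions:**

1. We give a gradient-dependent scheme for smooth convex losses with arbitrary, non-i.i.d. data (Theorems 1 and 2). It has the iteration count of non-private accelerated gradient descent and uses $\tilde{\mathcal O}(\Gamma\sqrt d+\Gamma^2)$ transmissions. Up to logarithms, it needs no more users than a trusted curator needs for general Lipschitz losses.
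2. We prove a converse for all interactive protocols, including those in which silence carries information (Theorem 3). It matches the scheme up to logarithms under the conditions of Corollary 3, which require either heterogeneous users or high dimension.
3. We show that in the regime of Table I, giving up either data-dependent sampling or hidden participation costs a polynomial factor (Theorem 4).

We count uplink transmissions only. Every user listens and computes a gradient in every iteration, so we make no claim about gradient complexity.

The main new ingredient is a momentum rule that mixes each iterate with a distant ancestor in a binary tree. It bounds the movement of the users' individual gradients, in mean square, at all dyadic time scales at once, and it preserves acceleration. The other ingredients are known. Binary trees come from [17], and trees of gradient differences were used in [18]. Acceleration by optimistic updates and averaging follows [19], [20]. Convexity inequalities at several lags are familiar from control-theoretic analyses of optimization [27]. Splitting one Gaussian observation into independent copies is data thinning [21]. Our converses adapt tracing attacks [22], with the Beta prior of [23], and the product structure of protocol transcripts, as used in [28].

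*Notations:* Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\Pi$ is the projection onto the feasible set. Logarithms are natural unless marked. The symbols $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ hide powers of logarithms of $1/\delta$ and of the problem parameters.

## II. System Model

*Wireless Channel Model:* Iteration $t$ occupies one block of $d$ real channel uses, in which the PS receives
$$
\mathbf y_t=\sum_{k=1}^K h_{k,t}\mathbf x_{k,t}+\mathbf m_t,\qquad \mathbf m_t\sim\mathcal N(0,N_0\mathbf I_d).
$$
The noise is independent across blocks, and its realization is unknown to the PS. The gains $h_{k,t}>0$ do not depend on the data, and user $k$ knows $h_{k,t}$. Inputs must satisfy $\|\mathbf x_{k,t}\|^2\le P$. We assume $h_{k,t}^2P\ge N_0$, which is a signal-to-noise ratio of only $1/d$ per channel use. A *transmission* is a pair $(k,t)$ with $\mathbf x_{k,t}\ne\mathbf 0$. The downlink is noiseless.

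*Federated Learning Problem:* Let $\mathcal W\subseteq\mathbb R^d$ be closed and convex. A loss is *admissible* if it is convex and $\mu$-smooth on $\mathbb R^d$ and its gradient has norm at most $L$ on $\mathcal W$. User $k$ holds an admissible loss $f_k$. The goal is to minimize $F=\frac1K\sum_k f_k$ over $\mathcal W$.

For $0\le\zeta\le L$, let $\mathcal F_\zeta$ be the set of instances that have a minimizer $\mathbf w^*$ with
$$
\frac1K\sum_{k=1}^K\|\nabla f_k(\mathbf w^*)\|\le\zeta .
$$
Thus $\zeta=L$ places no restriction on the gradients, and $\zeta=0$ means that one model is optimal for every user. The initial point $\mathbf w_1\in\mathcal W$ may be random, independently of the scheme's own randomness, and satisfies $\mathbb E\|\mathbf w_1-\mathbf w^*\|^2\le D^2$. For a target accuracy $\alpha$, put
$$
\Gamma=\frac{\zeta D}{\alpha}+D\sqrt{\frac\mu\alpha}.
$$

*Wireless FL with Gradient-Dependent Sampling:* Assume $\alpha\le\mu D^2$. The parameters of the scheme are
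$$
T=\Big\lceil32D\sqrt{\mu/\alpha}\Big\rceil,\qquad J=\lfloor\log_2T\rfloor+1,\qquad \chi=\sqrt{8\log(2.5T/\delta)},
$$
$$
\sigma=\frac{K\alpha}{400D\sqrt{Jd}},\qquad \tau=\min\Big\{\frac{\sigma}{2\chi},\ \frac{K\alpha}{4\cdot10^5J\Gamma D}\Big\}.\tag{1}
$$
For $1\le t\le T$, let $\ell_t$ be the largest power of two dividing $t$, and call $t^-=t-\ell_t$ the *parent* of $t$. We call $t$ a *root* if $t^-=0$, that is, if $t$ is a power of two. Set
$$
\rho_t=\frac tT\sqrt{\frac{\ell_t}T},\qquad\sigma_t=\frac\sigma{\rho_t},\qquad\tau_t=\frac\tau{\rho_t}.
$$
There are $J$ possible values of $\ell_t$, and a value $\ell$ occurs at most $T/\ell$ times. Hence
$$
\sum_{t\le T}\ell_t\le JT,\qquad\sum_{t\le T}\rho_t^2\le J.\tag{2}
$$

**Step 1 (sampling).** On receiving $\mathbf w_t$, user $k$ computes
$$
\boldsymbol\Delta_{k,t}=\nabla f_k(\mathbf w_t)-\nabla f_k(\mathbf w_{t^-}),\qquad q_{k,t}=\min\{1,\|\boldsymbol\Delta_{k,t}\|/\tau_t\},
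$$
where the second gradient is omitted if $t$ is a root. Using a fresh private coin, it sets $\mathbf X_{k,t}=\boldsymbol\Delta_{k,t}/q_{k,t}$ with probability $q_{k,t}$, and $\mathbf X_{k,t}=\mathbf 0$ otherwise. Its channel input is
$$
\mathbf x_{k,t}=\frac{\sqrt{N_0}}{h_{k,t}\sigma_t}\,\mathbf X_{k,t}.
$$

**Step 2 (estimation).** After block $s$, the PS draws independent vectors $\mathbf U_{s,t}\sim\mathcal N(0,\mathbf I_d)$ for $s\le t<s+\ell_s$, with average $\bar{\mathbf U}_s$. It forms $\ell_s$ copies of its observation,
$$
\mathbf Y_{s,t}=\frac{\sigma_s}{K}\Big(\frac{\mathbf y_s}{\sqrt{N_0}}+\sqrt{\ell_s}\,(\mathbf U_{s,t}-\bar{\mathbf U}_s)\Big).\tag{3}
$$
Let $\mathcal P_t=\{s\ge1:s\le t<s+\ell_s\}$. This set consists of $t$, its parent, the parent of its parent, and so on down to a root. The gradient estimate is $\hat{\mathbf g}_t=\sum_{s\in\mathcal P_t}\mathbf Y_{s,t}$.

**Step 3 (model update).** Let $\eta=1/(16\mu)$, $a_t=t-1$ and $A_t=t(t-1)/2$. For $2\le t\le T$, define
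$$
c_t=\frac{A_{t^-}}{2J},\qquad r_t=A_{t-1}-\sum_{s:\ s^-<t\le s\le T}c_s,\qquad R_t=a_t+r_t+c_t .\tag{4}
$$
For a root, $c_t=0$, and all terms multiplied by $c_t$ are omitted. Starting from $\mathbf v_1=\mathbf w_1$, the PS computes, for $t=2,\dots,T$,
$$
\mathbf z_t=\Pi(\mathbf v_{t-1}-\eta a_t\hat{\mathbf g}_{t-1}),\qquad
\mathbf w_t=\frac{a_t\mathbf z_t+r_t\mathbf w_{t-1}+c_t\mathbf w_{t^-}}{R_t},\qquad
\mathbf v_t=\Pi(\mathbf v_{t-1}-\eta a_t\hat{\mathbf g}_t).\tag{5}
$$
It computes $\mathbf z_t$ and $\mathbf w_t$ before block $t$, and $\mathbf v_t$ after it. The weights are nonnegative by Lemma 1 in Appendix C, so $\mathbf w_t\in\mathcal W$. The output is $\mathbf w_T$.

*Privacy Definitions:* Privacy is required for all admissible losses. The parameter $\zeta$ restricts only the instances on which we promise accuracy and few transmissions.

**Definition 1.** Two instances are *neighbors* if they differ in the loss of one user. An observation $O$ is $(\epsilon,\delta)$-DP if $\Pr(O\in\mathcal S)\le e^\epsilon\Pr'(O\in\mathcal S)+\delta$ for every measurable $\mathcal S$, whenever $\Pr$ and $\Pr'$ correspond to neighbors.

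The converses apply to a much larger class than wireless schemes.

**Definition 2.** A *protocol* runs for finitely many steps and uses a random element $\omega$ that is independent of the losses. In each step, each user either stays silent or transmits an arbitrary message. Its action is a function of its own loss, of $\omega$, and of all earlier messages and their senders. The output $\hat{\mathbf w}\in\mathcal W$ is a function of $\omega$ and the transcript. The protocol is *$(\alpha,M)$-efficient on $\mathcal F_\zeta$* if, on every instance in $\mathcal F_\zeta$, we have $\mathbb EF(\hat{\mathbf w})-F(\mathbf w^*)\le\alpha$ and the expected number of transmissions is at most $M$.

A wireless scheme is a protocol in which $\omega$ collects the coins, the fading and the channel noise.

**Definition 3.** A protocol has *publishable participation* if, for every $k$, the indicator that user $k$ transmits at least once is $(1,\delta)$-DP with respect to changes of $f_k$.

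This holds whenever the time of a user's first transmission is decided without its own data, as in [2], [7], [9], [10]. It also holds whenever the PS sees who transmits and its view is $(1,\delta)$-DP. The second case covers orthogonal transmission with identified senders, and secure aggregation with a known list of participants.

## III. Main Results & Discussions

### A. Privacy Analysis

Although $q_{k,t}$ depends on the data, it never exceeds the public value $\min\{1,2L/\tau_t\}$. Since the PS sees only the superposition, this cap is enough for amplification by sampling.

**Theorem 1 (Privacy).** *Let $0<\epsilon\le1$, $0<\delta<1$ and*
$$
K\ \ge\ 12800\,J\log(2.5T/\delta)\,\frac{LD\sqrt d}{\alpha\epsilon}.\tag{6}
$$
*Then the scheme meets the power constraint, and the view of the PS over all $T$ iterations is $(\epsilon,\delta)$-DP. The guarantee for user $k$ remains valid if the PS is also given the signals of all other users.*

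The proof is in Appendix B. Since $\mathbf w_T$ is computed by the PS, the released model has the same guarantee.

### B. Convergence Rate and Number of Transmissions

**Theorem 2 (Convergence).** *Let $\alpha\le\mu D^2$. On every instance in $\mathcal F_\zeta$, the scheme runs for $T\le33D\sqrt{\mu/\alpha}$ iterations and achieves $\mathbb EF(\mathbf w_T)-F(\mathbf w^*)\le\alpha$. The expected number of transmissions, summed over all users and iterations, is*
$$
\mathcal O\Big(J^{3/2}\,\Gamma\sqrt{d\log(2.5T/\delta)}+J^2\Gamma^2\Big).
$$

Theorem 2 is proved in Appendix C. The bound depends on neither $K$ nor $L$. In the setting of Table I, the expected fraction of users who ever transmit is only $\tilde{\mathcal O}(\epsilon\sqrt\alpha)$.

The role of the term $c_t\mathbf w_{t^-}$ in (5) is as follows. The usual analysis of acceleration controls gradient differences between consecutive iterates. Our users transmit according to the difference between iterations $t$ and $t^-$, which may be far apart. Mixing in $\mathbf w_{t^-}$ adds exactly this difference to the potential function. The weights (4) form a flow, so the function values still telescope.

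A second difficulty is that block $s$ is reused in $\ell_s$ iterations, which would correlate its noise with the iterates. The copies (3) remove this correlation.

Two extensions are proved at the end of Appendix C. The first covers the strongly convex setting of [2].

**Corollary 1 (Strongly convex losses).** *Suppose that the instance is in $\mathcal F_\zeta$ and that $F$ is $\lambda$-strongly convex on $\mathcal W$, with $\lambda\le\mu$ and $\alpha\le L^2/(4\lambda)$. Put $\Gamma_\lambda=\zeta/\sqrt{\lambda\alpha}+\sqrt{\mu/\lambda}$. A restarted version of the scheme reaches expected excess loss $\alpha$ with $\tilde{\mathcal O}(\sqrt{\mu/\lambda})$ iterations and $\tilde{\mathcal O}(\Gamma_\lambda\sqrt d+\Gamma_\lambda^2)$ expected transmissions. For $\epsilon\le1$, it is $(\epsilon,\delta)$-DP once $K$ exceeds a threshold of order $\tilde{\mathcal O}\big(L\sqrt d/(\epsilon\sqrt{\lambda\alpha})\big)$.*

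**Corollary 2 (Nonsmooth losses).** *Suppose that the $f_k$ are only convex and $L$-Lipschitz on $\mathbb R^d$, that users can evaluate their proximal maps, that $\mathcal W$ lies within distance $D$ of $\mathbf w_1$, and that $\alpha\le LD$. Then expected excess loss $\alpha$ is reached with $\mathcal O(LD/\alpha)$ iterations and $\tilde{\mathcal O}(LD\sqrt d/\alpha+L^2D^2/\alpha^2)$ expected transmissions. For $\epsilon\le1$, the scheme is $(\epsilon,\delta)$-DP once $K$ exceeds a threshold of order $\tilde{\mathcal O}(LD\sqrt d/(\alpha\epsilon))$.*

### C. Converse Results

In this subsection, $\mathcal W$ is the ball of radius $D$ around $\mathbf w_1=\mathbf 0$, we assume $0<\delta\le10^{-3}/K$, and $c>0$ is an absolute constant. Only the final model is assumed private, so the bounds hold even with a trusted PS and noiseless links.

**Theorem 3 (Arbitrary sampling).** *Consider a protocol that is $(\alpha,M)$-efficient on $\mathcal F_\zeta$ and whose output is $(1,\delta)$-DP.*

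*(a) If $\zeta D/\alpha\ge8$ and $K\ge(\zeta D/\alpha)^2$, then*
$$
M\ge c\left(\frac{\zeta D}\alpha\sqrt{\frac d{\log(1/\delta)}}+\frac{\zeta^2D^2}{\alpha^2}\right).
$$

*(b) If $4096\,\alpha/D^2\le\mu\le L^2/\alpha$, $K\ge\mu D^2/\alpha$ and $d\ge(\mu D^2/\alpha)\log(1/\delta)$, then, even for $\zeta=0$,*
$$
M\ge c\,D\sqrt{\frac\mu\alpha}\,\sqrt{\frac d{\log(1/\delta)}}.
$$

The proof is in Appendix D. Part (a) uses linear losses. Taking $\zeta=L$ therefore shows that the transmission count in Corollary 2 is optimal up to logarithms in every dimension, when $\alpha\le LD/8$ and $K\ge(LD/\alpha)^2$.

For $\zeta=L$, part (a) has the same form as the query lower bound of [11]. That bound does not apply here, because all $K$ users may inspect their data at no cost and the PS can learn from their silence.

**Corollary 3 (Optimal number of transmissions).** *Let $\epsilon\le1$ and $4096\,\alpha/D^2\le\mu\le L^2/\alpha$, and let $K\ge\Gamma^2$ satisfy (6). Suppose that $\zeta\ge\sqrt{\mu\alpha}$ or $d\ge(\mu D^2/\alpha)\log(1/\delta)$. Then the least $M$ for which an $(\epsilon,\delta)$-DP protocol is $(\alpha,M)$-efficient on $\mathcal F_\zeta$ is*
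$$
\tilde\Theta\big(\Gamma\sqrt d+\Gamma^2\big),
$$
*whether privacy is required of the output alone or of the whole view of the PS.*

*Proof.* Theorems 1 and 2 give the upper bound. If $\zeta\ge\sqrt{\mu\alpha}$, then $\zeta D/\alpha\ge\max\{64,\Gamma/2\}$, and Theorem 3(a) applies. Otherwise $\Gamma\le2D\sqrt{\mu/\alpha}\le2\sqrt d$. Then $\Gamma^2\le2\Gamma\sqrt d$, and Theorem 3(b) applies. ∎

The last theorem shows that this optimum is out of reach, in general, unless participation is both data-dependent and hidden.

**Theorem 4 (Publishable participation).** *Let $G=\min\{\mu D^2,LD\}/\alpha\ge1024$, $K\ge G$ and $d\ge64\log(1/\delta)$. Suppose that a protocol has publishable participation, has a $(1,\delta)$-DP output, and is $(\alpha,M)$-efficient on $\mathcal F_0$. Then*
$$
M\ge c\,G\sqrt{\frac d{\log(1/\delta)}}.
$$

The proof is also in Appendix D. When $\mu\le L/D$ and $\zeta=0$, we have $\Gamma=\sqrt G$. In high dimension, our scheme therefore replaces the factor $G$ by $\sqrt G$. The cases of known and unknown participants, both considered in [2], thus differ polynomially once sampling may depend on the gradients.

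**Remark 1.** The scheme uses $\zeta$ only through $\tau$. If $\tau$ is computed from an upper bound $\bar\Gamma\ge\Gamma$, the same proof gives accuracy $\alpha$ with $\tilde{\mathcal O}(\Gamma\sqrt d+\Gamma\bar\Gamma)$ transmissions. Hence $\zeta$ need not be known when $\mu\le L^2/\alpha$ and $d\ge(LD/\alpha)^2$.

## IV. Conclusion & Future Directions

Under the conditions of Corollary 3, we determined the number of transmissions needed for private convex FL up to logarithmic factors. It is governed by the size of the users' gradients near the optimum, and it can be attained at the accelerated iteration count with an untrusted PS. Wireless aggregation makes this possible because it lets users stay silent for private reasons.

Several questions remain. Our bounds need not match when $\zeta<\sqrt{\mu\alpha}$ and the dimension is low, or when $K<\Gamma^2$. We have not proved that the iteration count is optimal among all protocols, and we have not optimized the constants. The privacy guarantee relies on exact channel inversion and a single receive antenna, and it would be useful to know how far these assumptions can be relaxed.

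## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] M. S. E. Mohamed, W.-T. Chang, and R. Tandon, "Privacy amplification for federated learning via user sampling and wireless aggregation," arXiv:2103.01953, 2021.

[3] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," *ISIT*, 2020.

[4] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," arXiv:2006.05459, 2020.

[5] B. Hasircioglu and D. Gündüz, "Private wireless federated learning with anonymous over-the-air computation," arXiv:2011.08579, 2020.

[6] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," *NeurIPS*, 2018.

[7] B. Balle, P. Kairouz, H. B. McMahan, O. Thakkar, and A. Thakurta, "Privacy amplification via random check-ins," *NeurIPS*, 2020.

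[8] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," *FOCS*, 2014.

[9] A. Cheu, M. Joseph, J. Mao, and B. Peng, "Shuffle private stochastic convex optimization," *ICLR*, 2022.

[10] C. A. Choquette-Choo, A. Ganesh, and A. Thakurta, "Optimal rates for $O(1)$-smooth DP-SCO with a single epoch and large batches," arXiv:2406.02716, 2024.

[11] M. Menart and A. Nikolov, "On the gradient complexity of private optimization with private oracles," arXiv:2511.13999, 2025.

[12] H. Asi, K. Chadha, G. Cheng, and J. Duchi, "Private optimization in the interpolation regime: Faster rates and hardness results," *ICML*, 2022.

[13] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," *TMLR*, 2022.

[14] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," *NeurIPS*, 2018.

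[15] J. Wei, E. Bao, X. Xiao, and Y. Yang, "DPIS: An enhanced mechanism for differentially private SGD with importance sampling," *CCS*, 2022.

[16] D. Fay, S. Mair, and J. Sjölund, "Personalized privacy amplification via importance sampling," arXiv:2307.10187.

[17] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," *STOC*, 2010.

[18] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry," *ICML*, 2021.

[19] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," *ICML*, 2019.

[20] P. Joulani, A. Raj, A. György, and C. Szepesvári, "A simpler approach to accelerated optimization: Iterative averaging meets optimism," *ICML*, 2020.

[21] A. Neufeld, A. Dharamshi, L. L. Gao, and D. Witten, "Data thinning for convolution-closed distributions," *JMLR*, 2024.

[22] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

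[23] T. Steinke and J. Ullman, "Tight lower bounds for differentially private selection," *FOCS*, 2017.

[24] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, 2014.

[25] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *ICML*, 2015.

[26] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[27] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, 2016.

[28] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

## Appendix A: Standard Facts

**Gaussian mechanism [24].** Let $\|\mathbf a-\mathbf a'\|\le\Delta$ and $\epsilon_0=(\Delta/s)\sqrt{2\log(1.25/\delta_0)}<1$. Then the laws $Q=\mathcal N(\mathbf a,s^2\mathbf I)$ and $Q'=\mathcal N(\mathbf a',s^2\mathbf I)$ satisfy $Q(\mathcal S)\le e^{\epsilon_0}Q'(\mathcal S)+\delta_0$ for all $\mathcal S$.

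**Composition [25].** Consider an adaptive composition of $(\epsilon_t,\delta_t)$-DP mechanisms whose parameters are fixed in advance, with $\sum_t\epsilon_t^2\le\nu^2$. For every $\tilde\delta\in(0,1)$, it is $\big(\nu^2/2+\nu\sqrt{2\log(1/\tilde\delta)},\ \tilde\delta+\sum_t\delta_t\big)$-DP.

**Smooth convex functions [26, Theorem 2.1.5].** If $f$ is convex and $\mu$-smooth on $\mathbb R^d$, then
$$
f(\mathbf u)-f(\mathbf w)-\langle\nabla f(\mathbf w),\mathbf u-\mathbf w\rangle\ge\frac{\|\nabla f(\mathbf u)-\nabla f(\mathbf w)\|^2}{2\mu}.
$$
Write $\mathcal B(\mathbf u,\mathbf w)=F(\mathbf u)-F(\mathbf w)-\langle\nabla F(\mathbf w),\mathbf u-\mathbf w\rangle$. Averaging over the users gives
$$
\|\nabla F(\mathbf u)-\nabla F(\mathbf w)\|^2\le\frac1K\sum_k\|\nabla f_k(\mathbf u)-\nabla f_k(\mathbf w)\|^2\le2\mu\,\mathcal B(\mathbf u,\mathbf w).\tag{7}
$$

## Appendix B: Proof of Theorem 1

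Conditions (1) and (6) give
$$
\sigma\ \ge\ 8\chi L\sqrt{2J\log(2/\delta)}/\epsilon\ \ge\ 4\chi L.\tag{8}
$$
Put $\bar\tau_t=\max\{\tau_t,2L\}$ and $p_t=2L/\bar\tau_t$. Since $\|\boldsymbol\Delta_{k,t}\|\le2L$, we have $q_{k,t}\le p_t$ and $\|\mathbf X_{k,t}\|\le\bar\tau_t$. By (1), (8) and $\rho_t\le1$,
$$
\bar\tau_t/\sigma_t=\max\{\tau,2L\rho_t\}/\sigma\le1/(2\chi).
$$
In particular, $\|\mathbf x_{k,t}\|^2\le N_0/h_{k,t}^2\le P$.

Fix a user $k$ and a block $t$. Condition on the earlier view and on the other users' signals in this block. Given the earlier view, the law of those signals does not depend on $f_k$. After subtracting them and rescaling, the PS observes $\mathbf X_{k,t}+\mathcal N(0,\sigma_t^2\mathbf I)$.

Under two neighboring instances, this observation has laws
$$
(1-p_t)Q_0+p_tQ\qquad\text{and}\qquad(1-p_t)Q_0+p_tQ'.
$$
Here $Q_0=\mathcal N(0,\sigma_t^2\mathbf I)$, and $Q,Q'$ are mixtures of Gaussians with the same covariance and with means of norm at most $\bar\tau_t$, possibly zero.

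Let $\delta_0=\delta/(2T)$ and $\epsilon_0=\chi\bar\tau_t/\sigma_t\le1/2$. Apply the Gaussian mechanism with $\Delta=2\bar\tau_t$ and average over the mixture components. For any $\mathcal S$, with $m=\min\{Q_0(\mathcal S),Q'(\mathcal S)\}$, this gives
$$
Q(\mathcal S)\le e^{\epsilon_0}m+\delta_0\le Q'(\mathcal S)+2\epsilon_0m+\delta_0 .
$$
Since $m\le(1-p_t)Q_0(\mathcal S)+p_tQ'(\mathcal S)$, it follows that
$$
(1-p_t)Q_0(\mathcal S)+p_tQ(\mathcal S)\le(1+2p_t\epsilon_0)\big[(1-p_t)Q_0(\mathcal S)+p_tQ'(\mathcal S)\big]+\delta_0 .
$$
Block $t$ is therefore $(\epsilon_t,\delta_0)$-DP with $\epsilon_t=2p_t\epsilon_0=4\chi L\rho_t/\sigma$. By (2) and (8),
$$
\sum_t\epsilon_t^2\le\frac{16\chi^2L^2J}{\sigma^2}\le\frac{\epsilon^2}{8\log(2/\delta)}.
$$
Composition with $\tilde\delta=\delta/2$ gives $(\epsilon,\delta)$-DP. Steps 2 and 3 are post-processing. ∎

## Appendix C: Proofs of Theorem 2 and Corollaries 1 and 2

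Write $\mathbf g_t=\nabla F(\mathbf w_t)$ and $E_t=F(\mathbf w_t)-F(\mathbf w^*)$. Define
$$
m_s=\frac1K\sum_k\mathbb E\|\boldsymbol\Delta_{k,s}\|,\qquad\Lambda=\sum_{s\le T}\rho_sm_s .
$$
Since $q_{k,s}\le\rho_s\|\boldsymbol\Delta_{k,s}\|/\tau$, the expected number of transmissions is at most $K\Lambda/\tau$. We bound a potential function in terms of $\Lambda$, and then bound $\Lambda$ in terms of the potential.

### A. The Momentum Weights

**Lemma 1.** *The weights (4) have the following properties.*

*(i) $r_2=0$, $r_t\ge a_t^2/8$ for $t\ge3$, and $R_t\ge t^2/8$ for $t\ge2$. If $t$ is not a root, then $c_t\ge t^2/(18J)$.*

*(ii) For $2\le n\le T$,*
$$
\sum_{t=2}^na_t\langle\mathbf g_t,\mathbf z_t-\mathbf w^*\rangle\ \ge\ R_nE_n+\sum_{t=2}^n\big[r_t\mathcal B(\mathbf w_{t-1},\mathbf w_t)+c_t\mathcal B(\mathbf w_{t^-},\mathbf w_t)\big].
$$

*Proof.* (i) The intervals $(s^-,s]$ with a common value of $\ell_s$ are disjoint. The sum in (4) therefore has at most $J$ terms, each at most $A_{t-1}/(2J)$. Hence $A_{t-1}/2\le r_t\le A_{t-1}$. This gives the claims on $r_t$, and also $R_t\ge A_t/2\ge t^2/8$.

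If $t$ is not a root, then $t^-$ is a positive multiple of $2\ell_t$. Thus $t^-\ge\max\{2,2t/3\}$, and $A_{t^-}\ge(t^-)^2/4\ge t^2/9$.

(ii) Passing from $t$ to $t+1$ removes $c_t$ from the sum in (4) and adds every $c_s$ with $s^-=t$. Since $A_t=A_{t-1}+a_t$, we obtain the flow identity
$$
R_t=r_{t+1}+\sum_{s\le T:\ s^-=t}c_s,\qquad2\le t<T.\tag{9}
$$
By (5),
$$
a_t(\mathbf z_t-\mathbf w^*)=a_t(\mathbf w_t-\mathbf w^*)+r_t(\mathbf w_t-\mathbf w_{t-1})+c_t(\mathbf w_t-\mathbf w_{t^-}).
$$
Take the inner product with $\mathbf g_t$, use $\langle\mathbf g_t,\mathbf w_t-\mathbf u\rangle=F(\mathbf w_t)-F(\mathbf u)+\mathcal B(\mathbf u,\mathbf w_t)$, and drop $\mathcal B(\mathbf w^*,\mathbf w_t)\ge0$. This gives
$$
a_t\langle\mathbf g_t,\mathbf z_t-\mathbf w^*\rangle\ge R_tE_t-r_tE_{t-1}-c_tE_{t^-}+r_t\mathcal B(\mathbf w_{t-1},\mathbf w_t)+c_t\mathcal B(\mathbf w_{t^-},\mathbf w_t).
$$
Sum over $2\le t\le n$. The coefficient of $E_n$ is $R_n$. The coefficient of $E_t$ is nonnegative for $2\le t<n$, by (9). The coefficient of $E_1$ is zero, because $r_2=0$ and every parent is even. Since all $E_t\ge0$, the claim follows. ∎

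### B. The Estimation Error

**Lemma 2.** *We have $\hat{\mathbf g}_t=\mathbf g_t+\mathbf b_t+\mathbf n_t$, where $\mathbf n_t$ has mean zero and is independent of $(\mathbf z_t,\mathbf b_t)$, with the convention $\mathbf z_1=\mathbf w_1$. Moreover,*
$$
V_b:=\sum_{t\le T}t^2\,\mathbb E\|\mathbf b_t\|^2\le\frac{4T^3\tau\Lambda}K,\qquad V_n:=\sum_{t\le T}t^2\,\mathbb E\|\mathbf n_t\|^2\le\frac{4JT^4d\sigma^2}{K^2}.
$$

*Proof.* By (3), $\mathbf Y_{s,t}=\frac1K\sum_k\boldsymbol\Delta_{k,s}+\boldsymbol\xi_s+\mathbf n_{s,t}$, where
$$
\boldsymbol\xi_s=\frac1K\sum_k(\mathbf X_{k,s}-\boldsymbol\Delta_{k,s}),\qquad
\mathbf n_{s,t}=\frac{\sigma_s}K\Big(\frac{\mathbf m_s}{\sqrt{N_0}}+\sqrt{\ell_s}(\mathbf U_{s,t}-\bar{\mathbf U}_s)\Big).
$$
The terms $\frac1K\sum_k\boldsymbol\Delta_{k,s}$ telescope over $s\in\mathcal P_t$ to $\mathbf g_t$. Put $\mathbf b_t=\sum_{s\in\mathcal P_t}\boldsymbol\xi_s$ and $\mathbf n_t=\sum_{s\in\mathcal P_t}\mathbf n_{s,t}$.

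The vectors $\mathbf n_{s,t}$ are jointly Gaussian and are independent across $s$. The cross-covariance of $\mathbf n_{s,t}$ and $\mathbf n_{s,t'}$ is
$$
\frac{\sigma_s^2}{K^2}\Big(1+\ell_s\big(\mathbb 1\{t=t'\}-1/\ell_s\big)\Big)\mathbf I=\frac{\ell_s\sigma_s^2}{K^2}\,\mathbb 1\{t=t'\}\,\mathbf I .
$$
They are therefore all independent. The pair $(\mathbf z_t,\mathbf b_t)$ is a function of $\mathbf w_1$, the users' coins, and the vectors $\mathbf n_{s,t'}$ with $t'<t$. Hence it is independent of $\mathbf n_t$.

The coins in each block are fresh, so the $\boldsymbol\xi_s$ are martingale differences and are orthogonal. Given the past, $\mathbf X_{k,s}$ has mean $\boldsymbol\Delta_{k,s}$ and variance at most $\tau_s\|\boldsymbol\Delta_{k,s}\|$, independently across users. Thus $\mathbb E\|\boldsymbol\xi_s\|^2\le\tau_sm_s/K$.

Each $s$ belongs to $\mathcal P_t$ for at most $\ell_s$ values of $t$, all smaller than $2s$. So $\sum_{t:\,s\in\mathcal P_t}t^2\le4s^2\ell_s=4T^3\rho_s^2$. Therefore
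$$
V_b\le\sum_s4T^3\rho_s^2\,\frac{\tau m_s}{\rho_sK}=\frac{4T^3\tau\Lambda}K,\qquad
V_n\le\sum_s4T^3\rho_s^2\,\frac{d\,\ell_s\sigma^2}{\rho_s^2K^2}.
$$
Applying (2) to the last sum completes the proof. ∎

### C. The Potential Function

Let $\Phi_1=\mathbb E\|\mathbf v_1-\mathbf w^*\|^2/(2\eta)$. For $2\le n\le T$, let
$$
\Phi_n=\mathbb E\Big[R_nE_n+\sum_{t=2}^nc_t\mathcal B(\mathbf w_{t^-},\mathbf w_t)+\frac{\|\mathbf v_n-\mathbf w^*\|^2}{2\eta}+\frac{\|\mathbf z_n-\mathbf v_{n-1}\|^2}{4\eta}\Big].
$$
All terms are nonnegative. Put $\Phi=\max_{n\le T}\Phi_n$. It is finite because the $\mathbf X_{k,t}$ are bounded and the noise is Gaussian.

**Lemma 3.** *$\Phi\le D^2/\eta+8\eta V_n+20\eta TV_b$.*

*Proof.* If $\mathbf p=\Pi(\mathbf v-\mathbf a)$ and $\mathbf u\in\mathcal W$, then
$$
2\langle\mathbf a,\mathbf p-\mathbf u\rangle\le\|\mathbf v-\mathbf u\|^2-\|\mathbf p-\mathbf u\|^2-\|\mathbf p-\mathbf v\|^2 .
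$$
Apply this with $(\mathbf p,\mathbf u)=(\mathbf v_t,\mathbf w^*)$ and with $(\mathbf p,\mathbf u)=(\mathbf z_t,\mathbf v_t)$. Add both inequalities to
$$
2\eta a_t\langle\hat{\mathbf g}_t-\hat{\mathbf g}_{t-1},\mathbf z_t-\mathbf v_t\rangle\le\eta^2a_t^2\|\hat{\mathbf g}_t-\hat{\mathbf g}_{t-1}\|^2+\|\mathbf z_t-\mathbf v_t\|^2 .
$$
The result is
$$
a_t\langle\hat{\mathbf g}_t,\mathbf z_t-\mathbf w^*\rangle\le\frac{\|\mathbf v_{t-1}-\mathbf w^*\|^2-\|\mathbf v_t-\mathbf w^*\|^2-\|\mathbf z_t-\mathbf v_{t-1}\|^2}{2\eta}+\frac{\eta a_t^2}2\|\hat{\mathbf g}_t-\hat{\mathbf g}_{t-1}\|^2.\tag{10}
$$
The last term is at most
$$
\eta a_t^2\|\mathbf g_t-\mathbf g_{t-1}\|^2+2\eta t^2\|\hat{\mathbf g}_t-\mathbf g_t\|^2+2\eta(t-1)^2\|\hat{\mathbf g}_{t-1}-\mathbf g_{t-1}\|^2 .
$$
For $t\ge3$, the first of these three terms is at most $r_t\mathcal B(\mathbf w_{t-1},\mathbf w_t)$, by (7), Lemma 1(i) and $\eta=1/(16\mu)$. For $t=2$, we have $\mathbf w_2=\mathbf z_2$ and $\mathbf w_1=\mathbf v_1$, so it is at most $\eta\mu^2\|\mathbf z_2-\mathbf v_1\|^2\le\|\mathbf z_2-\mathbf v_1\|^2/(4\eta)$.

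Sum (10) over $2\le t\le n$, apply Lemma 1(ii), and take expectations. By Lemma 2, the terms $\langle\mathbf n_t,\mathbf z_t-\mathbf w^*\rangle$ and $\langle\mathbf n_t,\mathbf b_t\rangle$ have mean zero. We get
$$
\Phi_n\le\frac{D^2}{2\eta}+4\eta(V_b+V_n)+\sum_{t=2}^Tt\,\mathbb E\big[\|\mathbf b_t\|\,\|\mathbf z_t-\mathbf w^*\|\big].
$$
This also holds trivially for $n=1$. By the definition of $\Phi$,
$$
\mathbb E\|\mathbf z_t-\mathbf w^*\|^2\le2\,\mathbb E\|\mathbf z_t-\mathbf v_{t-1}\|^2+2\,\mathbb E\|\mathbf v_{t-1}-\mathbf w^*\|^2\le12\eta\Phi .
$$
By Cauchy–Schwarz, the sum above is at most $\sqrt{12\eta TV_b\Phi}\le\Phi/2+6\eta TV_b$. Maximizing over $n$ and rearranging proves the lemma. ∎

**Lemma 4.** *$\Lambda\le2\zeta+10J\sqrt{\mu\Phi}/T$.*

*Proof.* If $s$ is not a root, then (7) and Lemma 1(i) give $s^2m_s^2\le36J\mu\,c_s\,\mathbb E\mathcal B(\mathbf w_{s^-},\mathbf w_s)$. These bounds sum to at most $36J\mu\Phi$. By Cauchy–Schwarz and (2),
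$$
\sum_{s\text{ not a root}}\rho_sm_s=T^{-3/2}\sum_{s\text{ not a root}}\sqrt{\ell_s}\,sm_s\le T^{-3/2}\sqrt{JT}\sqrt{36J\mu\Phi}=\frac{6J\sqrt{\mu\Phi}}T .
$$
Now let $s\ge2$ be a root. Optimality of $\mathbf w^*$ over $\mathcal W$ gives $\mathcal B(\mathbf w_s,\mathbf w^*)\le E_s$, and Lemma 1(i) gives $\mathbb EE_s\le8\Phi/s^2$. By (7) and the definition of $\mathcal F_\zeta$,
$$
m_s\le\zeta+\sqrt{2\mu\,\mathbb EE_s}\le\zeta+4\sqrt{\mu\Phi}/s .
$$
The final bound also holds for $s=1$, since $m_1\le\zeta+\mu\sqrt{2\eta\Phi}$ by smoothness.

For roots, $\rho_s=(s/T)^{3/2}$. Summing over the $J$ roots gives $\sum\rho_s\le(1-2^{-3/2})^{-1}<2$ and $\sum\rho_s/s\le J/T$. The roots thus contribute at most $2\zeta+4J\sqrt{\mu\Phi}/T$. ∎

### D. Completing the Proofs

*Proof of Theorem 2.* Put $\phi=\Phi/T^2$. Since $\alpha\le\mu D^2$, we have $1024\le T^2\alpha/(\mu D^2)\le1089$. Lemmas 2 and 3 and the choices in (1) give
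$$
\phi\le\frac{16\mu D^2}{T^2}+\frac{2JT^2d\sigma^2}{\mu K^2}+\frac{5T^2\tau\Lambda}{\mu K}\le\frac\alpha{64}+\frac\alpha{64}+\frac{D\Lambda}{64J\Gamma}.\tag{11}
$$
In Lemma 4, use $\sqrt{\phi/\alpha}\le1/8+2\phi/\alpha$ and $\zeta+\sqrt{\mu\alpha}=\Gamma\alpha/D$. This gives
$$
\Lambda\le2\zeta+10J\sqrt{\mu\phi}\le\frac{J\Gamma}D(2\alpha+20\phi).\tag{12}
$$
Substituting (12) into (11) yields $\phi\le\alpha/16+5\phi/16$, so $\phi\le\alpha/11$. Therefore $\mathbb EE_T\le8\phi\le\alpha$, and $\Lambda\le4J\Gamma\alpha/D$. The expected number of transmissions is at most
$$
\frac{K\Lambda}\tau\le\max\big\{3200\,\chi J^{3/2}\Gamma\sqrt d,\ \ 1.6\cdot10^6J^2\Gamma^2\big\}.\qquad∎
$$

*Proof of Corollary 1.* By strong convexity, every point of $\mathcal W$ has excess loss at most $\alpha_0=L^2/(2\lambda)$. Run $I=\lceil\log_2(\alpha_0/\alpha)\rceil$ stages, each starting from the previous output. Stage $i$ uses accuracy $\alpha_i=2^{-i}\alpha_0$, radius $D_i=2\sqrt{\alpha_i/\lambda}$, and privacy parameters $(\epsilon/I,\delta/I)$.

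By induction and strong convexity, the starting point of stage $i$ has mean squared distance at most $2\alpha_{i-1}/\lambda=D_i^2$ from $\mathbf w^*$. Also $\alpha_i\le\mu D_i^2$, so Theorem 2 applies. Since $\alpha_i>\alpha/2$, each stage has $\mathcal O(\sqrt{\mu/\lambda})$ iterations, $\Gamma=\mathcal O(\Gamma_\lambda)$, and $LD_i/\alpha_i=\mathcal O(L/\sqrt{\lambda\alpha})$. Theorem 1 and addition of the privacy parameters over the stages finish the proof. ∎

*Proof of Corollary 2.* With $\mu=L^2/\alpha$, each user replaces $f_k$ by its Moreau envelope $\min_{\mathbf u}\{f_k(\mathbf u)+\frac\mu2\|\mathbf u-\mathbf w\|^2\}$. The envelope is convex, $L$-Lipschitz and $\mu$-smooth. It lies between $f_k-\alpha/2$ and $f_k$, and its gradient takes one proximal evaluation. Apply Theorems 1 and 2 with accuracy $\alpha/2$ and $\zeta=L$, for which $\Gamma=\mathcal O(LD/\alpha)$. ∎

## Appendix D: Proofs of Theorems 3 and 4

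Rescaling $\mathbf w$ replaces $(L,\mu,\zeta)$ by $(LD,\mu D^2,\zeta D)$, so we take $D=1$. Let $\mathcal T_k$ be the event that user $k$ transmits at least once, and let $r_0=\sqrt{2\log(1/\delta)/d}$.

### A. A Tracing Inequality That Charges Only the Transmitters

Fix $\beta>0$ and $p\in(0,1]$, and draw the following random variables.

- $\boldsymbol\theta$ has coordinates $\theta_i=(2B_i-1)/\sqrt d$, where the $B_i$ are i.i.d. $\mathrm{Beta}(\beta/2,\beta/2)$.
- Given $\boldsymbol\theta$, the vectors $\mathbf u_1,\dots,\mathbf u_K\in\{\pm1/\sqrt d\}^d$ are i.i.d., with independent coordinates and mean $\boldsymbol\theta$.
- $I_1,\dots,I_K$ are i.i.d. $\mathrm{Bernoulli}(p)$, independent of the above.

User $k$ holds an admissible loss determined by $\mathbf u_k$ if $I_k=1$, and the zero loss otherwise. Put
$$
n=\sum_kI_k,\qquad\mathbf S=\sum_kI_k\mathbf u_k,\qquad H=\sum_k\Pr(I_k=1,\ \mathcal T_k).
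$$
The moments of the Beta distribution give
$$
\mathbb E[d\theta_i^2]=\frac1{\beta+1},\qquad\mathbb E[d^2\theta_i^4]=\frac3{(\beta+1)(\beta+3)}\le\frac3{(\beta+1)^2}.\tag{13}
$$

**Lemma 5.** *Every protocol with a $(1,\delta)$-DP output satisfies*
$$
\beta\,\mathbb E\frac{\langle\hat{\mathbf w},\mathbf S\rangle}{n+\beta}\le2r_0H+17K\delta .
$$

*Proof.* Let $Z_k=\langle\hat{\mathbf w},\mathbf u_k-\boldsymbol\theta\rangle$. The output is a function of $\omega$ and $(I_k\mathbf u_k)_{k\le K}$. Given these, the posterior mean of $\boldsymbol\theta$ is $\mathbf S/(n+\beta)$. Hence
$$
\sum_k\mathbb E[I_kZ_k]=\mathbb E\langle\hat{\mathbf w},\mathbf S-n\boldsymbol\theta\rangle=\beta\,\mathbb E\frac{\langle\hat{\mathbf w},\mathbf S\rangle}{n+\beta}.
$$
Let $\hat{\mathbf w}^{(k)}$ be the output of the run with the same $\omega$ in which user $k$ is forced to stay silent. Put $Z_k'=\langle\hat{\mathbf w}^{(k)},\mathbf u_k-\boldsymbol\theta\rangle$. Given $\boldsymbol\theta$, the vector $\mathbf u_k$ is independent of $(I_k,\hat{\mathbf w}^{(k)})$, so $\mathbb E[I_kZ_k']=0$. Outside $\mathcal T_k$, the two runs coincide and $Z_k=Z_k'$. Since $|Z_k|,|Z_k'|\le2$,
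$$
\mathbb E[I_kZ_k]=\mathbb E\big[I_k\mathbb 1_{\mathcal T_k}(Z_k-Z_k')\big]\le2r_0\Pr(I_k=1,\mathcal T_k)+2\Pr(|Z_k|>r_0)+2\Pr(|Z_k'|>r_0).
$$
Suppose that $\mathbf w$ lies in the unit ball and is independent of $\mathbf u_k$ given $\boldsymbol\theta$. Hoeffding's inequality then gives
$$
\Pr\big(|\langle\mathbf w,\mathbf u_k-\boldsymbol\theta\rangle|>r_0\big)\le2e^{-dr_0^2/2}=2\delta .
$$
This applies to $\hat{\mathbf w}^{(k)}$, so $\Pr(|Z_k'|>r_0)\le2\delta$. It also applies to the output on the neighboring instance in which $f_k=0$. Using DP conditionally on $\boldsymbol\theta$ and all $(I_j,\mathbf u_j)$, and then averaging, we get $\Pr(|Z_k|>r_0)\le(2e+1)\delta$. Summing over $k$ and using $4e+6<17$ proves the lemma. ∎

### B. Proof of Theorem 3(a)

Put $\nu=\zeta/\alpha\ge8$. We bound $M$ below by each of the two terms separately.

*The first term.* Take $p=1$, $\beta=\nu^2/12-1$ and $f_k(\mathbf w)=-\zeta\langle\mathbf w,\mathbf u_k\rangle$. Every such instance lies in $\mathcal F_\zeta$, so $H\le M$. Also $\nu^2/24\le\beta\le K$.

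By (13), $\mathbb E\|\boldsymbol\theta\|^2=1/(\beta+1)$ and $\mathbb E\|\boldsymbol\theta\|^4\le3/(\beta+1)^2$. Jensen's and Hölder's inequalities give
$$
\mathbb E\|\mathbf S/K\|\ge\mathbb E\|\boldsymbol\theta\|\ge\frac{(\mathbb E\|\boldsymbol\theta\|^2)^{3/2}}{(\mathbb E\|\boldsymbol\theta\|^4)^{1/2}}\ge\frac1{\sqrt{3(\beta+1)}}=\frac2\nu .
$$
The excess loss equals $\zeta(\|\mathbf S\|-\langle\hat{\mathbf w},\mathbf S\rangle)/K$. Accuracy therefore implies $\mathbb E\langle\hat{\mathbf w},\mathbf S\rangle\ge K/\nu$. By Lemma 5,
$$
2r_0M+0.017\ge\frac{\beta K}{(K+\beta)\nu}\ge\frac\nu{48}.
$$
Hence $M\ge\nu/(192r_0)$.

*The second term.* This bound does not use privacy. Let $a=4/\nu\le1/2$. Under $\Pr_\pm$, let $u_1,\dots,u_K\in\{\pm1\}$ be i.i.d. with mean $\pm a$, and let $\bar u$ be their average. Take $f_k(\mathbf w)=-\zeta u_kw^{(1)}$, where $w^{(1)}$ is the first coordinate of $\mathbf w$.

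Accuracy gives $\mathbb E_\pm[\hat w^{(1)}\bar u]\ge a-1/\nu$. Also $\mathbb E_\pm|\bar u\mp a|\le K^{-1/2}\le1/\nu$. Thus $\pm\mathbb E_\pm\hat w^{(1)}\ge1/2$, and the two laws of the output are at total variation distance at least $1/2$.

Let $V$ consist of $\omega$, the transcript, and the bits of the users who transmit. The output is a function of $V$. By Pinsker's inequality, the Kullback–Leibler divergence $\mathrm{KL}$ of the law of $V$ under $\Pr_+$ from its law under $\Pr_-$ is at least $1/2$.

Let $\mathcal R$ be the set of users $k$ who transmit for at least one of the two values of $u_k$, when $\omega$ and the other bits are held fixed. The event $\{k\in\mathcal R\}$ is independent of $u_k$. Each value of $u_k$ has probability at least $1/4$, so $\mathbb E_+|\mathcal R|\le4M$.

For fixed $\omega$, an input produces a given value of $V$ exactly when each user's bit is consistent with that value. A transmitting user has one consistent bit and belongs to $\mathcal R$. A silent user has two consistent bits if it is outside $\mathcal R$, and one otherwise. The inputs that produce the observed $V$ are therefore those that agree with the true input on $\mathcal R$. It follows that the log-likelihood ratio of $V$ is $\log\frac{1+a}{1-a}\sum_{k\in\mathcal R}u_k$. Using the independence noted above,
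$$
\frac12\le\mathrm{KL}=a\log\frac{1+a}{1-a}\ \mathbb E_+|\mathcal R|\le3a^2\cdot4M .
$$
Hence $M\ge\nu^2/384$. ∎

### C. Instances with a Common Minimizer

**Lemma 6.** *Let $\gamma\in(0,1/4]$, $\mu'\in(0,\mu]$ and $p\in(0,1]$ satisfy*
$$
\mu'\gamma\le4L,\qquad p\mu'\gamma^2=64\alpha,\qquad pK\gamma^2\ge4,\qquad d\gamma^2\ge4\log(1/\delta).
$$
*There is a random instance of the form in Appendix D-A with the following property. Every protocol that is $(\alpha,M)$-efficient on $\mathcal F_0$ and has a $(1,\delta)$-DP output satisfies*
$$
H\ge\frac1{256\gamma r_0}\ge\frac1{12},\qquad\sum_k\Pr(\mathcal T_k)\le M+0.002 .
$$

*Proof.* Take $\beta=1/(8\gamma^2)-1\ge1/(16\gamma^2)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=\mu'\min\{\max\{x,0\},\gamma/4\}$, and set
$$
f_k(\mathbf w)=I_k\,\psi(\gamma-\langle\mathbf w,\mathbf u_k\rangle).
$$
These losses are nonnegative and admissible. The tangent to $\psi$ at $\gamma/4$ gives
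$$
\psi(x)\ge\frac{\mu'\gamma}4\Big(x-\frac\gamma8\Big)\quad\text{for all }x.\tag{14}
$$

Let $\mathcal G$ be the event that $\|\boldsymbol\theta\|\ge2\gamma$ and $\langle\boldsymbol\theta/\|\boldsymbol\theta\|,\mathbf u_k\rangle\ge\gamma$ for all $k$. On $\mathcal G$, every loss and its gradient vanish at $\boldsymbol\theta/\|\boldsymbol\theta\|$, so the instance is in $\mathcal F_0$.

We next bound $\Pr(\mathcal G^c)$. Independent nonnegative variables $X_i$ satisfy
$$
\Pr\Big(\sum_iX_i\le\sum_i\mathbb EX_i-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_i\mathbb EX_i^2}\Big),
$$
by the Chernoff method and $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Take $X_i=(\beta+1)d\theta_i^2$ and $x=d/2$. Then (13) gives $\Pr(\|\boldsymbol\theta\|<2\gamma)\le e^{-d/24}$. Together with Hoeffding's inequality for each $\mathbf u_k$, this yields
$$
\Pr(\mathcal G^c)\le e^{-d/24}+Ke^{-d\gamma^2/2}\le2\delta .
$$
Hence $\sum_k\Pr(\mathcal T_k)\le M+2K\delta\le M+0.002$.

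Let $\mathcal G'=\mathcal G\cap\{n\ge pK/2\}$. By the Chernoff bound, $\Pr(n<pK/2)\le e^{-pK/8}\le e^{-1/(2\gamma^2)}\le\gamma/32$. Since $K\ge4/\gamma^2$, we also have $2\delta\le\gamma/32$. Thus $\Pr(\mathcal G')\ge1-\gamma/16$.

Fix a realization in $\mathcal G'$, and let $\mathbb E_\omega$ average over the protocol's randomness. Accuracy and (14) give
$$
\alpha\ge\mathbb E_\omega F(\hat{\mathbf w})\ge\frac nK\cdot\frac{\mu'\gamma}4\Big(\frac{7\gamma}8-\frac{\mathbb E_\omega\langle\hat{\mathbf w},\mathbf S\rangle}n\Big).
$$
The bracket is therefore at most $8\alpha/(p\mu'\gamma)=\gamma/8$, so $\mathbb E_\omega\langle\hat{\mathbf w},\mathbf S\rangle\ge3\gamma n/4$. Since $n\ge2/\gamma^2\ge\beta$, we get $\mathbb E_\omega\langle\hat{\mathbf w},\mathbf S\rangle/(n+\beta)\ge3\gamma/8$.

Outside $\mathcal G'$, this ratio is at least $-1$. Its overall expectation is thus at least $\frac{3\gamma}8(1-\frac\gamma{16})-\frac\gamma{16}\ge\frac\gamma4$. Lemma 5 now gives
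$$
2r_0H+0.017\ge\frac{\beta\gamma}4\ge\frac1{64\gamma}.
$$
Since $0.017\le1/(128\gamma)$, we conclude that $H\ge1/(256\gamma r_0)$. This is at least $1/12$, because $r_0\le\gamma/\sqrt2$ and $\gamma\le1/4$. ∎

### D. Proofs of Theorem 3(b) and Theorem 4

*Proof of Theorem 3(b).* Since $\mathcal F_0\subseteq\mathcal F_\zeta$, the protocol is $(\alpha,M)$-efficient on $\mathcal F_0$. Apply Lemma 6 with $p=1$, $\mu'=\mu/4$ and $\gamma=16\sqrt{\alpha/\mu}$. Its hypotheses follow from $4096\alpha\le\mu\le L^2/\alpha$, $K\ge\mu/\alpha$ and $d\ge(\mu/\alpha)\log(1/\delta)$. We obtain $1/12\le H\le M+0.002$. Therefore
$$
M\ge\frac H2\ge\frac1{512\gamma r_0}=\frac1{8192}\sqrt{\frac\mu\alpha}\sqrt{\frac d{2\log(1/\delta)}}.\qquad∎
$$

*Proof of Theorem 4.* Apply Lemma 6 with $\gamma=1/4$, $\mu'=\min\{\mu,L\}=G\alpha$ and $p=1024/G$. Its hypotheses follow from those of the theorem.

Condition on $I_k=1$, and compare the instance with the neighbor obtained by redrawing $(I_k,\mathbf u_k)$ given $\boldsymbol\theta$. That neighbor has the unconditioned law. Averaging the inequality of Definition 3 over this coupling gives
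$$
\Pr(\mathcal T_k\mid I_k=1)\le e\Pr(\mathcal T_k)+\delta .
$$
Multiplying by $p$ and summing over $k$,
$$
H\le p\big(e(M+0.002)+K\delta\big)\le epM+0.007 .
$$
Since $H\ge1/12$, it follows that $epM\ge H/2\ge1/(128r_0)$. Therefore
$$
M\ge\frac{G}{2^{17}e}\sqrt{\frac d{2\log(1/\delta)}}.\qquad∎
$$
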